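# Control under Several Time-Consistent Risk Measures: The Exact Region of Achievable Long-Run Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which long-run guarantees one controller can give under several time-consistent risk measures at once. The disturbance takes finitely many values, the one-step risk measures do not depend on time or state, policies observe past disturbances, and guarantees are uniform in the initial state. We prove that a finite or countable list of guarantees is achievable if and only if it passes one single-criterion test for each weight vector. The test uses the weighted inf-convolution of the risk measures. For linear systems with multiplicative uncertainty and risk-averse coherent risk measures, this yields the exact region of exponential decay rates. In particular, a mean-square rate $\alpha$ and a worst-case rate $\beta$ are compatible if and only if $\lambda_s\le\alpha^{1/s}\beta^{1-1/s}$ for all $s\in[1,\infty]$, where $\lambda_s$ is the optimal rate of $(\mathbb E|x_k|^{2s})^{1/s}$. We also find the exact worst-case loss, over linear systems, from serving a family of such measures with one controller. For a bounded average cost there is no loss: one policy is optimal for all coherent risk measures simultaneously.

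## I. Introduction

Risk-averse control is meant to reconcile good average behavior with protection against unfavorable disturbances. Building on Ruszczyński [2], Chow and Pavone [1] brought time-consistent risk measures into model predictive control (MPC) of linear systems with multiplicative uncertainty. In their framework and its extensions [3], [4], the designer selects one risk measure between the expectation and the worst case. Among its open directions, [1] lists multi-period risk constraints.

Selecting one measure leaves the underlying question unanswered. How much average performance must a controller give up to secure a given worst-case guarantee? More generally, which combinations of risk guarantees can hold together? This paper answers these questions for exponential decay rates and for long-run average costs.

There are two obstacles. First, a weighted sum of nested risk measures is generally not nested, so ordinary scalarization destroys the dynamic programming structure. Second, tuning the risk parameter of a single-criterion controller does not trace out the frontier, even for a scalar system (Section IX).

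Risk constraints have been treated on finite horizons by state augmentation [5] and conic programming [6], and in discounted problems by Lagrangian relaxation [7]. Descriptions of achievable regions by weighted criteria are known when all criteria are expectations [8], [9], and for vector-payoff games [10]–[12]. Finite mean-payoff models that combine expectation and worst-case requirements are treated in [13], [14]. To our knowledge, the achievable region has not been described for general lists of nested risk measures, nor for the pair formed by the mean-square and worst-case decay rates of a linear system.

We make three contributions, all under the standing assumptions stated in the abstract.

1. We characterize the achievable region for arbitrary dynamics, with no convexity, compactness or ergodicity assumption (Theorem VI.3). For finitely many criteria, any strictly achievable target is met by a finite-state supervisor that switches among single-criterion policies.
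2. For linear systems we obtain the region of decay rates under any family of risk-averse coherent measures (Theorem VII.1). We also obtain the sharp factor by which one controller may fall short of the individual optima (Theorem VII.3). This factor exceeds one as soon as the family has two distinct members.
3. For bounded average costs, we show that one policy is optimal for every coherent risk measure. Moreover, when the objective is an expectation, feasible risk-averse constraints cost no more than the same constraints in expectation (Corollary VI.4).

The proof draws on several established ideas. Inf-convolution describes optimal risk sharing [15], [16], and its multiplicative form is the Calderón product [17]. We use it to create fictitious payments between the criteria, which the controller settles through its later decisions, much as continuation payoffs are used in repeated games [18]. The settlement rule is Blackwell's [10], in the max-weight form used for queues [19].

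Section II reviews nested risk measures, and Section III gives the model. Section IV introduces pooled risk measures, and Section V states the problem. Section VI proves the general theorem, and Section VII applies it to stability. Sections VIII and IX treat computation and an example. Section X concludes.

## II. Review of Dynamic Risk Theory

### A. One-step risk measures

Let $\mathcal W=\{1,\dots,L\}$ carry a probability mass function $p$ with $p_*:=\min_jp_j>0$, and let $\mathbb E$ denote expectation under $p$. Inequalities, products and powers of vectors are taken entrywise.

**Definition II.1.** A *one-step risk measure* is a monotone map $\sigma:\mathbb R^L\to\mathbb R$ with $\sigma(0)=0$ and $\sigma(Z+a)=\sigma(Z)+a$ for $a\in\mathbb R$. It is *coherent* [20] if $\sigma(Z)=\max_{q\in\mathcal U}\langle q,Z\rangle$ for a compact convex set $\mathcal U$ of probability vectors, called its envelope. It is *risk-averse coherent* if, in addition, $p\in\mathcal U$.

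The expectation, the worst case, the conditional value-at-risk (CVaR) and the mean upper semideviation are all risk-averse coherent.

We will need costs equal to $-\infty$. Extend any monotone, translation-invariant $\sigma$ to $[-\infty,\infty)^L$ by
$$\sigma(Z)=\lim_{R\to\infty}\sigma(\max\{Z,-R\}).$$
The extension is continuous. Indeed, if $Z^m\to Z$, then for all $\epsilon,R>0$ we eventually have $Z-\epsilon\le Z^m\le\max\{Z,-R\}+\epsilon$.

### B. Time-consistent composition

For $Z:\mathcal W^k\to[-\infty,\infty)$, the nested risk is defined by $\sigma^0(Z)=Z$ and
$$\sigma^k(Z)=\sigma\big(j\mapsto\sigma^{k-1}(Z(j,\cdot))\big).$$
This is the time-consistent composition used in [1], [2]. It is monotone, translation invariant and continuous.

The definition gives the following concatenation rule. If $Y$ is a function on $\mathcal W^k$, and $Z$ is a function on $\mathcal W^{k+l}$ with $\sigma^l(Z(\omega,\cdot))\le a$ for all $\omega\in\mathcal W^k$, then
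$$\sigma^{k+l}(Y+Z)\le\sigma^k(Y)+a.\tag{1}$$

## III. Model Description

Consider the system
$$x_{k+1}=f(x_k,u_k,w_k),\qquad x_k\in X,\quad u_k\in U(x_k),\quad w_k\in\mathcal W,\tag{2}$$
where $X$ and the sets $U(x)$ are arbitrary and nonempty. A *policy* chooses $u_k$ as a function of $(x_0,w_0,\dots,w_{k-1})$, as in the scenario-tree formulation of [1].

There is a finite or countable list of *criteria* $i=1,2,\dots$. Criterion $i$ consists of a one-step risk measure $\sigma_i$ and a stage cost $c_i(x,u,w)\in[-\infty,\infty)$. Given a policy and an initial state, the accumulated cost
$$C_i^k=\sum_{t<k}c_i(x_t,u_t,w_t)$$
is a function on $\mathcal W^k$.

A policy is *admissible* if each $C_i^k$ is bounded above, uniformly in the initial state and the disturbances. The bound may depend on $i$ and $k$. Let $\Pi$ be the set of admissible policies. If every $c_i$ is bounded above, all policies are admissible.

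Our main instance is the model of [1]:
$$x_{k+1}=A(w_k)x_k+B(w_k)u_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^{n_u}.\tag{3}$$

## IV. Pooled Risk Measures

A *weight* $\nu$ is a finitely supported probability vector on the criteria. Sums and products involving $\nu$ run over its support.

**Definition IV.1.** The *pooled risk measure* is
$$\sigma_\nu(Z)=\inf\Big\{\sum_i\nu_i\sigma_i(Z_i):\ Z_i\in\mathbb R^L,\ \sum_i\nu_iZ_i=Z\Big\}.$$

The map $\sigma_\nu$ is monotone and translation invariant, and $\sigma_\nu(0)\le0$. It is therefore either real-valued or identically $-\infty$. We extend and nest it as in Section II.

Pooling commutes with nesting. For convex risk measures this is known [16]. We include a proof for our setting.

**Lemma IV.2.** For $N\ge1$ and every real-valued $Z$ on $\mathcal W^N$,
$$\sigma_\nu^N(Z)=\inf\Big\{\sum_i\nu_i\sigma_i^N(Z_i):\ Z_i\text{ real-valued},\ \sum_i\nu_iZ_i=Z\Big\}.$$

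*Proof.* Suppose first that $\sigma_\nu\equiv-\infty$. Take $Z_i=Z+Y_i(w_0)$ with $\sum_i\nu_iY_i=0$. Since $\sigma_i^N(Z_i)\le\max Z+\sigma_i(Y_i)$, both sides equal $-\infty$.

Otherwise we use induction on $N$, the case $N=1$ being the definition. The inequality "$\le$" follows from the induction hypothesis, monotonicity and Definition IV.1.

For the reverse inequality, fix $\epsilon>0$ and put $Y(j)=\sigma_\nu^{N-1}(Z(j,\cdot))$. Split $Y=\sum_i\nu_iY_i$ so that $\sum_i\nu_i\sigma_i(Y_i)\le\sigma_\nu(Y)+\epsilon$. By induction, split $Z(j,\cdot)=\sum_i\nu_iZ_i(j,\cdot)$ so that
$$s(j):=\sum_i\nu_is_i(j)\le Y(j)+\epsilon,\qquad s_i(j):=\sigma_i^{N-1}(Z_i(j,\cdot)).$$
Add the constant $Y_i(j)-s_i(j)+s(j)-Y(j)$ to $Z_i(j,\cdot)$. These constants have $\nu$-average zero, so we still have a splitting of $Z$. Now $\sigma_i^{N-1}(Z_i(j,\cdot))\le Y_i(j)+\epsilon$, and hence $\sum_i\nu_i\sigma_i^N(Z_i)\le\sigma_\nu^N(Z)+2\epsilon$. ∎

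## V. Problem Formulation

The long-run value of $\pi\in\Pi$ under criterion $i$ is
$$J_i(\pi)=\limsup_{k\to\infty}\frac1k\sup_{x_0}\sigma_i^k(C_i^k).$$

> **Problem $\mathcal{ACH}$.** Given real numbers $b_i$, is there a policy $\pi\in\Pi$ with $J_i(\pi)\le b_i$ for all $i$?

If there is, we call $b$ *achievable*.

Each weight $\nu$ defines a single time-consistent criterion, with risk measure $\sigma_\nu$ and accumulated cost $C_\nu^k=\sum_i\nu_iC_i^k$. Write $J_\nu(\pi)$ for its long-run value, and let $J^*(\nu)=\inf_{\pi\in\Pi}J_\nu(\pi)$. Then
$$J^*(\nu)=\inf_{N\ge1}\ \inf_{\pi\in\Pi}\ \frac1N\sup_{x_0}\sigma_\nu^N(C_\nu^N).\tag{4}$$
The inequality "$\ge$" is immediate. For "$\le$", restart $\pi$ from the current state every $N$ stages and apply (1). Admissibility bounds the contribution of the last, incomplete block. Thus $J^*(\nu)$ is determined by ordinary finite-horizon problems with one nested risk measure.

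## VI. The Achievable Region

### A. Certificates

Fix criteria $1,\dots,M$ and a target $b\in\mathbb R^M$. Let $\Delta$ be the simplex of weights on these criteria.

**Definition VI.1.** An *$N$-stage certificate* consists of a policy $\pi\in\Pi$ and a *credit* map $g:X\times\mathcal W^N\to\mathbb Q^M$ with finite range, such that
$$\sup_{x_0}\sigma_i^N\big(C_i^N+g_i(x_0,\cdot)\big)<Nb_i,\qquad i=1,\dots,M.\tag{5}$$
Its *domain* is the set of $\nu\in\Delta$ such that $\langle\nu,g(x,\omega)\rangle>0$ for all $x$ and $\omega$.

Domains are open in $\Delta$. Inequality (5) says that every criterion meets its target once its credit is added to its cost. A negative credit is a loan to that criterion.

**Lemma VI.2.** If $J^*(\nu)<\langle\nu,b\rangle$, then $\nu$ lies in the domain of a certificate. Any $N$ and $\pi\in\Pi$ with $\sup_{x_0}\sigma_\nu^N(C_\nu^N)<N\langle\nu,b\rangle$ can be used in it.

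*Proof.* Such $N$ and $\pi$ exist by (4). Choose real numbers $a<N\langle\nu,b\rangle$ and $K$ such that, for every $x_0$, the array $(C_1^N,\dots,C_M^N)$ belongs to
$$\mathcal K=\Big\{C\in[-\infty,K]^{M\times\mathcal W^N}:\ \sigma_\nu^N\Big(\sum_i\nu_iC_i\Big)\le a\Big\}.$$
This set is compact, because $\sigma_\nu^N$ is continuous.

Fix $C\in\mathcal K$. By continuity there is a real array $\bar C$, strictly larger than $C$ in every entry, with $\sigma_\nu^N(\sum_i\nu_i\bar C_i)<N\langle\nu,b\rangle$. Lemma IV.2 gives real functions $g_i$ on $\mathcal W^N$ with $\sum_i\nu_ig_i=0$ and
$$2\eta:=N\langle\nu,b\rangle-\sum_i\nu_i\sigma_i^N(\bar C_i+g_i)>0.$$
Set $g_i=0$ when $\nu_i=0$. Now add the constant $Nb_i-\eta-\sigma_i^N(\bar C_i+g_i)$ to each $g_i$. After this change,
$$\sigma_i^N(\bar C_i+g_i)=Nb_i-\eta\quad\text{for all }i,\qquad\qquad\sum_i\nu_ig_i=\eta.$$
A small perturbation makes $g$ rational while keeping $\sigma_i^N(\bar C_i+g_i)<Nb_i$ and $\sum_i\nu_ig_i>0$.

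By monotonicity, the same $g$ serves every array in the open set $\{C':C'<\bar C\}$. Finitely many of these sets cover $\mathcal K$. Assign to each $x_0$ the credit of one such set that contains its cost array. ∎

### B. The main theorem

**Theorem VI.3 (Achievable region).** Consider system (2) with a finite or countable list of criteria.

(a) A real vector $b$ is achievable if and only if
$$J^*(\nu)\le\langle\nu,b\rangle\quad\text{for every weight }\nu.\tag{6}$$

(b) Some $\pi\in\Pi$ satisfies $J_i(\pi)<b_i$ for $i=1,\dots,M$ if and only if $J^*(\nu)<\langle\nu,b\rangle$ for every $\nu\in\Delta$. In that case $\pi$ can be taken to be a finite-state supervisor which, every $N$ stages, selects one of finitely many $N$-stage policies.

*Proof.* We prove necessity first. We then construct the supervisor, which keeps the outstanding loans bounded on every disturbance path. Finally we pass to the boundary of the region.

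*Step 1: necessity.* Lemma IV.2 and continuity give $\sigma_\nu^k(C_\nu^k)\le\sum_i\nu_i\sigma_i^k(C_i^k)$ for every policy and initial state. Hence $J_i(\pi)\le b_i$ for all $i$ implies $J^*(\nu)\le\langle\nu,b\rangle$. The strict version follows by lowering $b$ slightly.

*Step 2: a finite library.* Assume the strict inequalities in (b). By Lemma VI.2 and compactness, the domains of finitely many certificates cover $\Delta$.

Run a certificate $h$ times in succession, restarting from the current state, and add the credits. By (1), the result is a certificate with $h$ times as many stages, and its domain contains the original one. We may therefore assume that all certificates in the library have the same length $N$.

There are constants $\eta,\delta,G>0$ with the following properties:

- The left side of (5) is at most $N(b_i-\eta)$ for every certificate in the library.
- Every credit vector has Euclidean norm at most $G$.
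- For each $\nu\in\Delta$, some certificate has $\langle\nu,g\rangle\ge\delta$ for all its credit vectors $g$.

The third property holds because the maximum over certificates of $\min_g\langle\nu,g\rangle$ is continuous and positive on $\Delta$.

*Step 3: the supervisor.* The supervisor stores a debt vector $d\in\mathbb R_+^M$, initially zero, and repeats the following block.

> 1. Set $\nu=d/\|d\|_1$. If $d=0$, use a fixed weight.
> 2. Select a certificate whose credits all satisfy $\langle\nu,g\rangle\ge\delta$.
> 3. Run its policy for $N$ stages from the current state $x$, observing $\omega\in\mathcal W^N$.
> 4. Replace $d$ by $d'=\max\{d-g(x,\omega),0\}$.

For every $\omega$,
$$|d'|^2\le|d-g|^2\le|d|^2-2\delta\|d\|_1+G^2.$$
Thus $|d'|\le|d|$ whenever $|d|\ge G^2/(2\delta)$, and $|d'|\le|d|+G$ always. It follows that
$$|d|\le D:=G+G^2/(2\delta)$$
at all times and on every path. The credits have a common denominator, so $d$ takes only finitely many values. The resulting policy is admissible, since it concatenates blocks of finitely many admissible policies.

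Let $g^{(1)},g^{(2)},\dots$ be the successive credits. Applying (1) block by block gives
$$\sigma_i^{TN}\Big(C_i^{TN}+\sum_{t=1}^Tg_i^{(t)}\Big)\le TN(b_i-\eta).$$
Since $g_i\ge d_i-d_i'$ in each block, we have $\sum_{t=1}^Tg_i^{(t)}\ge-D$ on every path. Monotonicity now yields
$$\sigma_i^{TN}(C_i^{TN})\le TN(b_i-\eta)+D.$$
An incomplete block adds at most a constant. Hence $J_i(\pi)\le b_i-\eta$, which proves (b).

*Step 4: the boundary and countable lists.* Assume (6). For each $m\ge1$, apply (b) to the criteria $i\le m$ with targets $b_i+1/m$. This gives $\pi^m\in\Pi$ and $N_m\ge1$ such that, under $\pi^m$,
$$\sup_{x_0}\sigma_i^{N_m}(C_i^{N_m})\le N_m(b_i+1/m),\qquad i\le m.$$
Let $K_m\ge0$ be a uniform upper bound for $C_i^k-kb_i$ under $\pi^m$, over $i\le m$ and $k\le N_m$.

Construct an admissible policy in phases. Phase $m$ consists of finitely many $N_m$-stage blocks of $\pi^m$, at least one, and continues until the total elapsed time is at least $(m+1)K_{m+1}$. Let $m(t)$ be the phase containing stage $t$. If $m(k)\ge\max\{i,2\}$, then (1) gives
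$$\sup_{x_0}\sigma_i^k(C_i^k)-kb_i\le B_i+\sum_{t<k}\frac1{m(t)}+K_{m(k)},$$
where the constant $B_i$ accounts for the phases before phase $i$. We have $m(t)\to\infty$ and $K_{m(k)}\le k/m(k)$. The right side is therefore $o(k)$, and $J_i(\pi)\le b_i$. ∎

### C. Coherent risk measures and average costs

For coherent measures, pooling can only reduce risk:
$$\sigma_\nu\le\sigma_i\quad\text{whenever }\nu_i>0.\tag{7}$$
To see this, take $Z_i=Z/\nu_i$ and all other parts zero in Definition IV.1.

**Corollary VI.4.** Assume that the stage costs are bounded.

(a) For a given stage cost, there is one policy that minimizes the long-run value $J$ for every coherent risk measure on $\mathbb R^L$.

(b) Let $\sigma_1=\mathbb E$, and let $\sigma_2,\dots,\sigma_M$ be risk-averse coherent. Suppose that some policy meets the constraints $J_i\le b_i$ for $i\ge2$. Then $(b_1,\dots,b_M)$ is achievable if and only if it is achievable with every $\sigma_i$ replaced by $\mathbb E$.

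*Proof.* (a) Write $\sigma_{\mathcal U}$, $J_{\mathcal U}$ and $J_{\mathcal U}^*$ for the risk measure, long-run value and optimal value associated with an envelope $\mathcal U$. Take as criteria the countably many envelopes $\mathcal U_i$ that are polytopes with rational vertices, with targets $b_i=J^*_{\mathcal U_i}$. By (7),
$$J^*(\nu)\le\min_{\nu_i>0}b_i\le\langle\nu,b\rangle.$$
Theorem VI.3 gives one policy $\pi$ that is optimal for all of these envelopes.

Any envelope $\mathcal U$ is a Hausdorff limit of rational polytopes $\mathcal V_m\supseteq\mathcal U$ in the simplex. For fixed $N$, the maps $\sigma_{\mathcal V_m}^N$ converge to $\sigma_{\mathcal U}^N$ uniformly on bounded sets. Thus (4) gives $\limsup_mJ^*_{\mathcal V_m}\le J^*_{\mathcal U}$. Since $J_{\mathcal U}(\pi)\le J_{\mathcal V_m}(\pi)=J^*_{\mathcal V_m}$, the policy $\pi$ is also optimal for $\mathcal U$.

(b) The "only if" direction follows from $\mathbb E\le\sigma_i$. For the other direction we verify (6). If $\nu_1=0$, it follows from feasibility of the constraints. If $\nu_1>0$, then (7) and $\sigma_i\ge\mathbb E$ give $\sigma_\nu=\mathbb E$. The condition for this $\nu$ is then the same as in the risk-neutral problem. ∎

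Memory is needed in (a). Consider a single state with two actions: a sure cost of $2$, or a cost of $0$ or $3$ with equal probabilities. The corollary gives a policy with long-run mean $3/2$ and long-run worst case $2$. Neither stationary policy achieves both.

## VII. Risk-Sensitive Stability

### A. The region of decay rates

We turn to system (3). Let $\rho$ be a monotone, positively homogeneous map on $\mathbb R_+^L$ with $\mathbb E\le\rho\le\max$, nested as in Section II. Define
$$\Lambda(\pi,\rho)=\inf\big\{\gamma>0:\ \exists C\ \ \forall k,x_0\quad\rho^k(|x_k|^2)\le C\gamma^k|x_0|^2\big\},\qquad\lambda(\rho)=\inf_\pi\Lambda(\pi,\rho).$$
For coherent $\rho$, the inequality $\Lambda(\pi,\rho)<1$ is the uniform global risk-sensitive exponential stability of [1]. By induction on $k$,
$$\rho\le\kappa\rho'\quad\Longrightarrow\quad\Lambda(\pi,\rho)\le\kappa\,\Lambda(\pi,\rho').\tag{8}$$

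Let $(\rho_\theta)_{\theta\in\Theta}$ be any family of risk-averse coherent measures. For a weight $\nu$ on $\Theta$, their *Calderón product* is
$$\rho_\nu(z)=\inf\Big\{\prod_\theta\rho_\theta(z_\theta)^{\nu_\theta}:\ z_\theta\ge0,\ z\le\prod_\theta z_\theta^{\nu_\theta}\Big\}.$$
From here on, $\rho_\nu$ always denotes this product. Hölder's inequality and the choice $z_\theta=z$ give
$$\mathbb E\le\rho_\nu\le\prod_\theta\rho_\theta^{\nu_\theta}\le\max.\tag{9}$$
Rescaling the factors so that they have equal risks shows that
$$\rho_\nu(z)=\min\Big\{t:\ z_\theta\ge0,\ \rho_\theta(z_\theta)\le t,\ z\le\prod_\theta z_\theta^{\nu_\theta}\Big\}.\tag{10}$$
The geometric mean is concave, so $\rho_\nu$ is sublinear. It is also monotone, and hence Lipschitz.

**Theorem VII.1 (Achievable decay rates).** Let $\gamma_\theta>0$ for $\theta\in\Theta$. System (3) has a policy with $\Lambda(\pi,\rho_\theta)\le\gamma_\theta$ for all $\theta$ if and only if
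$$\lambda(\rho_\nu)\le\prod_\theta\gamma_\theta^{\nu_\theta}\quad\text{for every weight }\nu.\tag{11}$$
If $\Theta$ is finite and all inequalities in (11) are strict, a finite-state supervisor achieves $\Lambda(\pi,\rho_\theta)<\gamma_\theta$ for all $\theta$.

*Proof.* Suppose first that $\Theta$ is countable. We may require $u=0$ whenever $x=0$, since this cannot increase any $|x_k|$. Give every criterion the cost
$$c(x,u,w)=\log\frac{|A(w)x+B(w)u|^2}{|x|^2},$$
with $c=-\infty$ at $x=0$. Let $\sigma_\theta(Z)=\log\rho_\theta(e^Z)$. These are one-step risk measures, and $\sigma_\nu(Z)=\log\rho_\nu(e^Z)$. For $x_0\ne0$,
$$\sigma_\nu^k(C^k)=\log\big(\rho_\nu^k(|x_k|^2)/|x_0|^2\big).$$
By (9), $|x_k|^2\le p_*^{-k}\rho_\nu^k(|x_k|^2)$ on every path. Hence every policy with a finite rate is admissible. For admissible policies $J_\nu(\pi)=\log\Lambda(\pi,\rho_\nu)$, and so $J^*(\nu)=\log\lambda(\rho_\nu)$. Now apply Theorem VI.3 with $b_\theta=\log\gamma_\theta$.

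For general $\Theta$, necessity involves only finite subfamilies. For sufficiency, use the metric
$$\operatorname{dist}(\rho,\rho')=\max_{z\ge0,\ \max z=1}|\log\rho(z)-\log\rho'(z)|.$$
On this set of $z$, risk-averse coherent measures are 1-Lipschitz and take values in $[p_*,1]$. They therefore form a totally bounded space. Choose a countable subfamily for which the pairs $(\rho_\theta,\log\gamma_\theta)$ are dense among all such pairs. By (8), a policy that meets the targets of this subfamily meets all the targets. ∎

For $1\le s<\infty$, let $\lambda_s$ be the optimal exponential rate of $(\mathbb E|x_k|^{2s})^{1/s}$. Let $\lambda_\infty$ be the optimal worst-case rate of $|x_k|^2$. For scalar systems, such moment rates are studied in [21].

**Corollary VII.2 (Mean square against worst case).** Let $\alpha,\beta>0$. System (3) has a policy with mean-square rate at most $\alpha$ and worst-case rate at most $\beta$ if and only if
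$$\lambda_s\le\alpha^{1/s}\beta^{1-1/s}\qquad\text{for all }s\in[1,\infty].$$

*Proof.* Take $\rho_1=\mathbb E$, $\rho_2=\max$ and $\nu=(1/s,1-1/s)$ with $1<s<\infty$. If $z\le z_1^{1/s}z_2^{1-1/s}$, then $\mathbb Ez^s\le(\mathbb Ez_1)(\max z_2)^{s-1}$. Equality holds for $z_1=z^s$ and $z_2=1$. Hence $\rho_\nu(z)=(\mathbb Ez^s)^{1/s}$, and $\rho_\nu^k(|x_k|^2)=(\mathbb E|x_k|^{2s})^{1/s}$. The endpoint weights give $\rho_1$ and $\rho_2$. Apply Theorem VII.1. ∎

The compromise between risk-neutral and worst-case stabilization is thus determined exactly by the higher-moment problems.

### B. The price of using one controller

Define
$$\kappa_\theta(\nu)=\max_{z\ge0,\ z\ne0}\frac{\rho_\nu(z)}{\rho_\theta(z)},\qquad P=\sup_\nu\prod_\theta\kappa_\theta(\nu)^{\nu_\theta}.$$
The number $P\in[1,1/p_*]$ depends only on the family of risk measures.

**Theorem VII.3.** Every system (3) with $\lambda(\mathbb E)>0$ has a policy such that
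$$\Lambda(\pi,\rho_\theta)\le P\,\lambda(\rho_\theta)\qquad\text{for all }\theta\in\Theta.$$
No smaller constant works for all such systems, of all dimensions, on the given disturbance space.

*Proof.* By (8), $\lambda(\rho_\nu)\le\kappa_\theta(\nu)\lambda(\rho_\theta)$ for each $\theta$. Taking the weighted geometric mean verifies (11) with $\gamma_\theta=P\lambda(\rho_\theta)$.

For sharpness we may assume $P>1$, so that $L\ge2$. Fix a weight $\nu$ with support $\{1,\dots,M\}$, $M\ge2$, and write $\kappa_i=\kappa_i(\nu)$. Choose $z_i\ge0$ with $\rho_\nu(z_i)=1$ and $\rho_i(z_i)=1/\kappa_i$. Choose distinct words $\tau_1,\dots,\tau_M\in\mathcal W^\ell$. For $N\ge1$, put $T=N+\ell$ and
$$a_{i,t}(j)=\begin{cases}\sqrt{z_i(j)},&1\le t\le N,\\ \mathbf 1\{j=\tau_i(t-N)\},&N<t\le T.\end{cases}$$

The state consists of a scalar $y$ and scalars $y_{i,t}$ for $1\le i\le M$ and $1\le t<T$. The input $u\in\mathbb R^{M-1}$ divides $y$ into the parts $v_i=u_i$ for $i<M$ and $v_M=y-\sum_{i<M}u_i$. The dynamics are
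$$y_{i,1}^+=a_{i,1}(w)v_i,\qquad y_{i,t}^+=a_{i,t}(w)y_{i,t-1}\quad(1<t<T),\qquad y^+=\sum_ia_{i,T}(w)y_{i,T-1}.$$
This system has the form (3), and
$$y(k+T)=\sum_iv_i(k)\prod_{t=1}^Ta_{i,t}(w_{k+t-1}).$$

The words $\tau_i$ are distinct, so at most one summand is nonzero on each path. For any input, some $i$ has $|v_i(k)|\ge|y(k)|/M$. The nested risk of a product of nonnegative functions of successive disturbances is the product of their one-step risks. Therefore the conditional $\rho_\nu$-risk of $y(k+T)^2$ at time $k$ is at least $p_*^\ell M^{-2}y(k)^2$. It follows that
$$\lambda(\rho_\nu)^T\ge p_*^\ell M^{-2}.$$
In particular, $\lambda(\mathbb E)\ge p_*\lambda(\rho_\nu)>0$.

Now use the feedback that sets $v_i=y$ and all other parts to zero. The conditional $\rho_i$-risk of $y(k+T)^2$ is then at most $\kappa_i^{-N}y(k)^2$. After time $T$, every other coordinate is bounded by a constant times one of the preceding $T$ values of $|y|$. Hence $\lambda(\rho_i)^T\le\kappa_i^{-N}$.

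If a constant $P'$ works for this system, the necessity of (11) gives
$$P'\ge\big(p_*^\ell M^{-2}\big)^{1/T}\prod_i\kappa_i^{\nu_iN/T}.$$
Let $N\to\infty$, and then take the supremum over $\nu$. ∎

**Corollary VII.4.** For two risk-averse coherent measures,
$$P=(K_{12}K_{21})^{1/4},\qquad K_{ij}:=\max_{z\ge0,\ z\ne0}\frac{\rho_j(z)}{\rho_i(z)}.$$
In particular, $P>1$ for any family with two distinct members. The family of all CVaR levels has $P=p_*^{-1/4}$. The family $\rho_c(z)=\mathbb Ez+c\,\mathbb E(z-\mathbb Ez)^+$, $c\in[0,1]$, has $P=(2-p_*)^{1/4}$.

*Proof.* Let $\nu=(1-t,t)$. By (9), $\kappa_1\le K_{12}^t$. Let $z$ attain $K_{12}$, and let $q$ in the envelope of $\rho_2$ attain $\rho_2(z)$. If $z\le z_1^{1-t}z_2^t$, Hölder's inequality gives
$$K_{12}\rho_1(z)=\langle q,z\rangle\le\langle q,z_1\rangle^{1-t}\langle q,z_2\rangle^t\le K_{12}^{1-t}\rho_1(z_1)^{1-t}\rho_2(z_2)^t.$$
Thus $\kappa_1=K_{12}^t$, and symmetrically $\kappa_2=K_{21}^{1-t}$. The product $\kappa_1^{1-t}\kappa_2^t$ equals $(K_{12}K_{21})^{t(1-t)}$, which is largest at $t=1/2$. Both $K_{ij}$ are at least one, and both equal one only if $\rho_1=\rho_2$.

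Each of the two named families has a parameter $r\in[0,R]$ such that $\rho_{r'}\le e^{(r'-r)^+}\rho_r$ on $\mathbb R_+^L$.

- For CVaR at level $a\in[p_*,1]$, whose envelope is $\{q:q\le p/a\}$, take $r=\log(1/a)$. Levels below $p_*$ all give the worst case.
- For the semideviation, take $r=\log(1+c(1-p_*))$ and use $\mathbb E(z-\mathbb Ez)^+\le(1-p_*)\mathbb Ez$.

Let $F$ be the distribution function of $r$ under $\nu$. By (9),
$$\sum_r\nu_r\log\kappa_r(\nu)\le\sum_{r,r'}\nu_r\nu_{r'}(r'-r)^+=\int_0^RF(1-F)\le R/4.$$
The two endpoint measures have ratio $e^R$ at the indicator of a least likely outcome. The formula for two measures therefore gives the matching lower bound. ∎

For the semideviation family with three equally likely outcomes, as in the experiments of [1], this gives $P=(5/3)^{1/4}\approx1.14$.

## VIII. Solution Algorithms

For system (3), the policies in the supervisor's library can be obtained from scenario-tree programs of the kind used in [1].

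> **Problem $\mathcal{POOL}$.** Given a weight $\nu$, a horizon $N$ and a state $x$, compute
> $$V_N(x)=\min\rho_\nu^N(|x_N|^2)$$
> over the inputs at the nodes of the depth-$N$ scenario tree, subject to (3) and $x_0=x$.

By (10), this is a convex program. For polytopic envelopes it needs only linear, second-order cone and power cone constraints.

Solve it for the basis vectors $e_1,\dots,e_n$. For $x_0=\sum_l\xi_le_l$, apply the same linear combination of the $n$ input trees, and switch the input off if the state reaches the origin. We call the result a *pooled policy*. Put $S_N=\sum_lV_N(e_l)$.

**Theorem VIII.1.** For each weight $\nu$, $S_N^{1/N}\to\lambda(\rho_\nu)$. Moreover, let $\hat\pi$ be any policy for (3) with $0<\Lambda(\hat\pi,\mathbb E)<\infty$, and let $\epsilon>0$. There is a finite-state supervisor $\pi$, switching among finitely many pooled policies, such that
$$\Lambda(\pi,\rho)\le(1+\epsilon)\Lambda(\hat\pi,\rho)\quad\text{for every risk-averse coherent }\rho.$$

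*Proof.* The map $\rho_\nu^N$ is monotone and sublinear, so it is a maximum of nonnegative linear functionals. It also dominates the expectation. Hence $\rho_\nu^N(|x_N|^2)^{1/2}$ is a norm of the array of terminal states, and the minimum defining $V_N$ is attained.

By the triangle and Cauchy–Schwarz inequalities, the pooled policy satisfies
$$\rho_\nu^N(|x_N|^2)\le S_N|x_0|^2.$$
Its intermediate states are bounded by a constant times $|x_0|$. Repeating it therefore gives $\lambda(\rho_\nu)^N\le S_N$. Conversely, for each $\gamma>\lambda(\rho_\nu)$ there is a constant $C$ with $S_N\le nC\gamma^N$ for all $N$. This proves the limit. It also shows that, whenever (11) is strict, a pooled policy with large $N$ can be used in Lemma VI.2.

Choose $\eta>0$ with $e^{3\eta}\le1+\epsilon$. Take a finite $\eta$-net $\rho_1,\dots,\rho_M$ for the metric in the proof of Theorem VII.1, and put $\gamma_i=e^\eta\Lambda(\hat\pi,\rho_i)$. The necessity part of that theorem shows that (11) holds strictly for these targets. Build the supervisor from pooled policies. If $\operatorname{dist}(\rho,\rho_i)\le\eta$, then (8) gives
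$$\Lambda(\pi,\rho)\le e^\eta\gamma_i\le e^{3\eta}\Lambda(\hat\pi,\rho).\qquad∎$$

So, as far as decay rates are concerned, single-criterion time-consistent designs are enough, provided that the criterion is rescheduled online.

## IX. A Worked Example

Consider $x_{k+1}=x_k+w_ku_k$, where $w_k=1$ with probability $h\in(1/2,1)$ and $w_k=-1$ otherwise. Whatever the input, the two possible successors of $x$ have midpoint $x$. Hölder's inequality therefore bounds each conditional moment from below, and a linear gain attains the bound. With $t=1/s$, the result is
$$\phi(t):=\log\lambda_{1/t}=\log4-(2-t)\log\Big(h^{-t/(2-t)}+(1-h)^{-t/(2-t)}\Big).$$
Equivalently, $\phi(t)=-2\log\|1/(2p)\|_{L^r(p)}$ with $1/r=1-t/2$, so $\phi$ is concave.

By Corollary VII.2, a pair $(\alpha,\beta)$ is achievable exactly when the line through $(0,\log\beta)$ and $(1,\log\alpha)$ lies above $\phi$. The frontier thus consists of the tangents to $\phi$. The tangents at $t=0$ and $t=1$ give its endpoints:
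$$(\alpha,\beta)=\big(2\sqrt{h(1-h)},\ 1\big),\qquad(\alpha,\beta)=\big(4h(1-h),\ 4h^{2h}(1-h)^{2(1-h)}\big).$$

For this system, the MPC law of [1] is a fixed gain $u=-Fx$, whichever risk measure is chosen. Indeed, its optimal first input is unique, odd and homogeneous in $x$. A fixed gain has
$$\alpha=h(1-F)^2+(1-h)(1+F)^2,\qquad\beta=(1+|F|)^2.$$
For $h=0.9$, the individual optima are $\alpha=0.36$ and $\beta=1$, and the comparison is as follows.

| Quantity | Fixed gains | All policies |
|---|---|---|
| Best mean-square rate with worst-case rate $1$ | $1$ | $0.60$ |
| Best worst-case rate with mean-square rate $0.36$ | $3.24$ | $\approx2.09$ |

The value $0.60$ is attained by a simple policy. Apply $u_k=-x_0$ until the state reaches zero, and then stop. On every path, $|x_k|\le(k+1)|x_0|$. The event $x_k\ne0$ requires $\sum_{t<k}w_t\le0$, which by Chernoff's bound has probability at most $(2\sqrt{h(1-h)})^k$. Corollary VII.2 shows that no policy with worst-case rate $1$ has a better mean-square rate.

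## X. Conclusion and Future Work

The long-run guarantees that one controller can give under several time-consistent risk measures are described exactly by pooled single-criterion problems. For a bounded average cost, coherent risk measures never conflict. For the decay rates of linear systems, any two distinct risk-averse coherent measures conflict on some system. Calderón products give both the frontier and the worst possible loss.

Several questions remain. Our results concern long-run rates that are uniform in the initial state, and they do not determine finite-horizon or discounted frontiers. The library is obtained by compactness, and we have not bounded its size or its horizon. It would also be useful to treat continuous disturbances and output feedback.
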